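\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Ordered search deterrence with costly visits\\ and many sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sellers publicly commit to a first-visit price and a return price, and a buyer then searches optimally, paying a positive cost per visit. Valuations are i.i.d.\ on $[0,1]$, with a density bounded above and away from zero, and the cost is below the mean valuation. We show that symmetric mixed equilibria exist. In all of them, as the number $n$ of sellers grows with the cost fixed, almost every seller offers a buy-now discount of almost 100\% of its return price. For uniformly distributed valuations we show more. A duopoly has an equilibrium without discounts at every cost. With three or more sellers, every symmetric equilibrium involves discounts if the cost is high enough, and for large $n$ a cost of $1/(2n^4)$ suffices.
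\end{abstract}

\section{Introduction}

A shopper who walks away from a quote is often told that it will not be honored later. Armstrong and Zhou (2016) explain why sellers like such terms: a higher return price makes the shopper less willing to inspect rival products. Olszewski and Zhang (2025) identify an opposing force. If the terms are announced in advance, the shopper can postpone her visit to a seller who uses them. In their duopoly with costless visits, charging a single price is an equilibrium, and for uniformly distributed valuations it is the only symmetric pure one. This suggests that public commitment to prices is a remedy for search deterrence.

Whether the remedy works when search is costly has remained open. Olszewski and Zhang expect a cost of visiting to strengthen it, and they give supporting evidence in a duopoly with Hotelling travel costs. They leave the model with a common positive cost unsolved. That model has no symmetric pure equilibrium even when each seller posts only one price.

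We study that model with any number $n$ of sellers, and find that in large markets the conclusion is reversed. Let valuations be i.i.d.\ on $[0,1]$ with a density bounded above and away from zero, and fix any positive cost below the mean valuation. Symmetric equilibria exist (Proposition \ref{exist}). In every one of them, with probability tending to one as $n$ grows, a seller's first-visit price is below $e^{-\sqrt n}$ while its return price is above $n^{-3}$ (Proposition \ref{main}). So almost all sellers discriminate, and the ratio of their two prices grows without bound.

For uniformly distributed valuations we also examine how far the remedy extends. With two sellers, there is an equilibrium without discounts at every cost (Proposition \ref{duo}). This is special to duopoly. For each $n\ge3$, every symmetric equilibrium involves discounts with positive probability once the cost is high enough. For large $n$ this is so whenever the cost is at least $1/(2n^4)$ (Proposition \ref{three}).

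The intuition is that a buyer can be sure to escape a seller's surcharge only by making that seller her last stop. In a duopoly, a seller who is not first is last, so a surcharge weighs fully on the order of visits. In a larger market, a cheap seller competes for position with other cheap sellers. Moving it back by one position hardly changes the chance that the buyer will eventually return to it.

Section \ref{lit} reviews related work, and Section \ref{model} sets up the model. Section \ref{example} gives a heuristic example. Section \ref{large} treats large markets, and Section \ref{unif} treats uniformly distributed valuations. Section \ref{concl} concludes. Existence is proved in the appendix.

\subsection{Literature review}\label{lit}

The closest paper is Olszewski and Zhang (2025), from which we take the game and the question. Their propositions concern two sellers and are consistent with ours. Armstrong and Zhou (2011a, 2016) study buy-now discounts and exploding offers when the buyer learns a seller's terms only on arrival, so the terms cannot affect the order of search.

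With one price per seller, our game is the model of Wolinsky (1986) with advertised prices, and the buyer follows the rule of Weitzman (1979). Sellers randomize, as in Varian (1980). Sato and Shirakawa (2026) discuss the difficulty of describing the resulting price distribution. Armstrong and Zhou (2011b) and Ding and Zhang (2018) obtain it for special structures of valuations. Choi, Dai and Kim (2018) and Haan, Moraga-Gonz\'alez and Petrikait\.e (2018) restore pure equilibria by adding tastes that are known before search.

A surcharge makes recall costly. Janssen and Parakhonyak (2014) show that exogenous costs of revisiting already make optimal search nonstationary, and Beyhaghi and Cai (2023) survey approximation results for search without recall. We do not solve the buyer's problem. We start from the accounting of search costs in Kleinberg, Waggoner and Weyl (2016), which is related to the demand formulas of Armstrong (2017) and Choi, Dai and Kim (2018). We add a martingale argument, which bounds the error of a Weitzman-type rule under arbitrary surcharges with a constant that does not depend on $n$.

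\section{Model}\label{model}

There are $n\ge2$ sellers with zero production cost, and one buyer with unit demand. Her valuations $v_1,\dots,v_n$ are independent draws from a distribution $F$ on $[0,1]$, whose density satisfies $0<m\le f\le M$. She must visit a seller to learn her valuation and to buy. Each first visit costs $c\in(0,\E v)$. Returning is free, and buying nothing yields zero.

The sellers simultaneously commit to \emph{offers} $s_i=(p_i,r_i)$ with $0\le p_i\le r_i\le1$. The buyer pays $p_i$ if she buys during her first visit to $i$, and $r_i$ if she declines and comes back. An offer is \emph{uniform} if $r_i=p_i$, and contains a \emph{buy-now discount} otherwise. If $r_i=1$, the offer is exploding. The buyer sees all offers and then searches. She may let the order of visits depend on what she has learned.

An \emph{equilibrium} consists of a measurable choice of an optimal search strategy for each profile $s$ of offers, together with a mixed Nash equilibrium of the induced game among sellers. It is \emph{symmetric} if all sellers use the same distribution of offers. The buyer need not break ties symmetrically.

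\begin{proposition}\label{exist}
A symmetric equilibrium exists. The same is true of the game in which only uniform offers are allowed.
\end{proposition}

\subsection{Discussion of the buyer's problem}

Define $z\in(0,1)$ by $\E(v-z)^+=c$, and put
\[
q=F(z),\qquad a=1-q,\qquad Y_j=(z-v_j)^+,\qquad \nu=\E Y_j/z .
\]
We write $x\wedge y$ for $\min\{x,y\}$. The buyer's \emph{loss} is $z$ minus her expected payoff. Let $C(S,y)$, for $y\le z$, be her minimal loss when $S$ is the set of unvisited sellers and her best option in hand is worth $z-y$. Initially $y=z$.

The decision to visit $j$ is independent of $v_j$, so the cost of that visit can be replaced by $(v_j-z)^+$. Hence the loss from any strategy is $\E\xi$, where
\[
\xi=\sum_{j\in S\text{ visited, not bought}}(v_j-z)^+
+\begin{cases}Y_i+\text{price paid}&\text{if she buys from }i\in S,\\ y&\text{if she takes the option in hand.}\end{cases}
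\]
In particular $y\wedge0\le C(S,y)\le y$. As a minimum of affine functions with slopes in $[0,1]$, $C(S,\cdot)$ is concave, nondecreasing and 1-Lipschitz. If it is optimal to visit $j$ next, then
\begin{equation}\label{bell}
C(S,y)=\E\Big[(v_j-z)^++\min\big\{z-v_j+p_j,\ C\big(S\setminus j,\ y\wedge(z-v_j+r_j)\big)\big\}\Big].
\end{equation}
For any other $j\in S$, the right side is an upper bound.

Write $C(s)$ for the minimal initial loss at profile $s$. Let $I_j$ and $R_j$ be the probabilities of an immediate and of a return purchase from $j$ under a strategy that is optimal at $s$. The same strategy is feasible at any $s'$, so
\begin{equation}\label{super}
C(s')\le C(s)+\sum_j\big[(p_j'-p_j)I_j+(r_j'-r_j)R_j\big].
\end{equation}
Now average over the offers of $i$'s rivals. Denote by $\bar C(s_i)$, $\bar R_i(s_i)$ and $\Pi_i(s_i)$ the resulting loss, return probability and profit. Since \eqref{super} gives a supergradient of a concave function,
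\begin{equation}\label{env}
\bar C(p,r')-\bar C(p,r)=\int_r^{r'}\bar R_i(p,u)\,du,\qquad
\bar C(s_i)-\bar C(\lambda s_i)=\int_\lambda^1\Pi_i(us_i)\frac{du}{u}.
\end{equation}

\section{Example (a ladder of prices)}\label{example}

This section is heuristic and is not used in the proofs. Suppose that many sellers post small uniform prices. The buyer visits them from the cheapest up, and stops at roughly the first valuation above $z$. The seller in position $j$ then sells with probability about $aq^{j-1}$. If all positions are equally profitable, prices must grow like $q^{-j}$. So all but the last few are exponentially small.

With probability about $q^n$, the buyer goes through the whole market without finding a valuation above $z$. She then takes the best product she has seen, which typically beats the second best by an amount of order $1/n$. Its seller could charge her about that much, but charges almost nothing.

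A return price of order $1/n$ would therefore bring in a revenue of order $q^n/n^2$. The buyer would pay it whether the seller stood in position $j$ or $j+1$, so it gives her almost no reason to reorder her visits. The difficulty is that this gain is small even relative to the seller's profit, which is of order $q^n/n$. A proof must control the buyer's response with greater precision, against rivals who may use arbitrary discounts themselves.

\section{Results for large $n$}\label{large}

\begin{proposition}\label{main}
Fix $F$ and $c$ as in Section \ref{model}. For each $n$, let $(p,r)$ be a seller's random offer in any symmetric equilibrium with $n$ sellers.
\begin{enumerate}
\item[(i)] There is a constant $A$, depending only on $F$ and $c$, such that for all large $n$ and all $x\in(0,1]$,
\[
\Pr(p\ge x)\le A\,\frac{\log n\,\log(2/x)}{n}.
\]
\item[(ii)] $\Pr(r\le n^{-3})\to0$ as $n\to\infty$.
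\end{enumerate}
In particular, $\Pr\big(p<e^{-\sqrt n}\text{ and }r>n^{-3}\big)\to1$.
\end{proposition}

A seller earns the same profit from almost all of its equilibrium offers. So offers with such discounts also account for a share of expected industry profit that tends to one.

The idea behind (ii) is that a seller with an intermediate price earns its two kinds of revenue in different events. If many sellers have low return prices, such a seller typically earns nearly all of its revenue in the rare event that unusually few rivals undercut it. In that event a surcharge matters very little to the buyer. The revenue from a surcharge comes instead from ordinary realizations of the rivals' prices.

We write $U\lesssim V$ if $U\le AV$ for all large $n$, with a constant $A$ that depends only on $F$, $c$ and parameters declared fixed. We write $U\asymp V$ if also $V\lesssim U$.

\subsection{Four lemmas on search with surcharges}

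In this subsection, offers are fixed and expectations are over valuations. Let
\[
X_j=\begin{cases}p_j&\text{if }v_j\ge z,\\ r_j+Y_j&\text{if }v_j<z,\end{cases}
\qquad X=y\wedge\min_{j\in S}X_j,
\]
and let $X^{-j}$ be the same minimum without $j$. Unless a state $(S,y)$ is specified, $S$ contains all sellers and $y=z$.

\begin{lemma}\label{approx}
Let $K=M/(2a\nu^2)$. For every $S$ and every $y\in[0,z]$,
\[
\E X-K\,\E X^2\le C(S,y)\le \E X .
\]
\end{lemma}

\begin{proof}
Let the buyer visit sellers in increasing order of $p_j$, and buy at once if $v_j\ge z$. Let her stop when the smallest of $y$ and the observed values $r_j+Y_j$ is at most the next first-visit price, or when no seller is left, and take the corresponding option. Then $\xi=X$, which gives the upper bound.

For the lower bound, take any deterministic strategy. We have $\xi\ge X$ unless the buyer makes an immediate purchase from some $j$ with $Y_j>0$. In that case $\xi\ge p_j+Y_j$.

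Let $\mathcal F_t$ be her information after $t$ visits, and let $Z_t=\E[X\mid\mathcal F_t]$. If visit $t+1$ is to $j$, put $W_t=\E[(X^{-j}-p_j)^+\mid\mathcal F_t]$. If there is no such visit, put $W_t=0$. Given $\mathcal F_t$, the variables $v_j$ and $X^{-j}$ are independent, so $Z_{t+1}\le p_j+W_t$. Conditioning on $\mathcal F_{t+1}$ in the event of an immediate purchase at visit $t+1$ gives
\[
\E X-\E\xi\le\sum_t\E\big[(W_t-Y_j)^+\mathbf 1\{Y_j>0\}\big]\le\frac M2\sum_t\E W_t^2 .
\]
On the other hand, if $v_j$ turns out to be at least $z$, then
\[
Z_t-Z_{t+1}=\E[X^{-j}\wedge X_j-X^{-j}\wedge p_j\mid\mathcal F_t]
\ge\E[(X^{-j}-p_j)^+\wedge Y_j\mid\mathcal F_t]\ge\nu W_t ,
\]
because $u\wedge u'\ge uu'/z$ for $u,u'\in[0,z]$. This happens with conditional probability $a$. Martingale increments are orthogonal, so
\[
a\nu^2\sum_t\E W_t^2\le\sum_t\E(Z_{t+1}-Z_t)^2\le\E X^2 .\qedhere
\]
\end{proof}

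The next lemma bounds the revenue of a group of sellers. The error from Lemma \ref{approx} is incurred only once for the whole group.

\begin{lemma}\label{rev}
Under any optimal search strategy, the total revenue of a set $B$ of sellers is at most each of the following:
\begin{gather}
\E\big[X;\ X>\min_{j\in B}p_j/2\big]+2K\,\E X^2,\label{rev1}\\
\E\Big[X;\ X\in\bigcup_{j\in B}(p_j/2,p_j]\Big]+M\sum_{j\in B}r_j\,\E(X^{-j}-r_j/2)^++2K\,\E X^2.\label{rev2}
\end{gather}
\end{lemma}

\begin{proof}
Halve both prices of every seller in $B$, and let $X'\in[X/2,X]$ be the new value of $X$. By \eqref{super} and Lemma \ref{approx}, the revenue is at most $2\E(X-X')+2K\E X^2$. If $X'<X$, then $X'$ is attained by some $j\in B$, so $X>p_j/2$. This gives \eqref{rev1}.

If $v_j\ge z$ for this $j$, then $p_j/2<X\le p_j$. If $v_j<z$, then $X-X'\le r_j/2$ and $0<Y_j<X^{-j}-r_j/2$. The last event has probability at most $M\E(X^{-j}-r_j/2)^+$. This gives \eqref{rev2}.
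\end{proof}

The remaining two lemmas concern quantities that may be no larger than the error in Lemma \ref{approx}. We prove them directly from \eqref{bell}. Put $x_0=\min\{z/2,\,a/(8K)\}$, and write $C(p,r)$ for $C(s)$ when $s_i=(p,r)$.

\begin{lemma}\label{entry}
Uniformly in the rivals' offers, $C(1,1)-C(1/n,1/n)\gtrsim\Pr(X^{-i}>x_0)$.
\end{lemma}

\begin{proof}
Let $i$ offer $(1/n,1/n)$. For a set $S$ of rivals, put $\Delta(S,y)=C(S,y)-C(S\cup i,y)\ge0$. Put $J_j=\Pr(X_j>x_0)\ge F(z-x_0)>0$. We show by induction on $|S|$ that, for large $n$ and all $y>x_0$,
\[
\Delta(S,y)\ge\frac{ax_0}{4}\prod_{j\in S}\Big(J_j-\frac{2M}{\nu n}\Big).
\]
This proves the lemma, since offering $(1,1)$ is equivalent to being absent.

Suppose that $C(S,y)\ge2/n$, which includes the case $S=\emptyset$. The buyer can visit $i$, buy if $v_i\ge z$, and otherwise ignore $i$. Hence $\Delta(S,y)\ge a(C(S,y)-1/n)\ge aC(S,y)/2$. Since $Kx_0\le1/2$, Lemma \ref{approx} gives $C(S,y)\ge C(S,x_0)\ge(x_0/2)\prod_{j\in S}J_j$, as required.

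Suppose that $C(S,y)<2/n$. Then, without $i$, the buyer visits some $j$. For $v_j\ge z$, the integrand in \eqref{bell} is at least $p_j\wedge(v_j-z)\ge p_j(v_j-z)$. For $v_j<z$, it is at least $C(S\setminus j,y\wedge Y_j)$, which by concavity is at least $(Y_j/z)C(S\setminus j,y)$. Therefore
\[
cp_j+\nu C(S\setminus j,y)<2/n .
\]
So $p_j\le x_0$, and she declines $j$ whenever $Y_j>2/(\nu n)$. She can also visit $j$ when $i$ is present, which gives
\[
\Delta(S,y)\ge\E\big[\Delta(S\setminus j,\,y\wedge(Y_j+r_j));\ Y_j>2/(\nu n),\ Y_j+r_j>x_0\big].
\]
The event on the right has probability at least $J_j-2M/(\nu n)$. This completes the induction.
\end{proof}

\begin{lemma}\label{recall}
Fix $0<\alpha<\beta$, and let $\varepsilon=n^{-3}$. If some rival $j^*$ has $\alpha/n\le p_{j^*}\le\beta/n$, then, uniformly in the offers and in $p\le\varepsilon$,
\[
C(p,1)-C(p,\varepsilon)\gtrsim q^n/n^2 .
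\]
\end{lemma}

\begin{proof}
Put $w=2\beta/n$ and $\rho=F(z-3w)$. For a set $S$ of rivals, let $\Lambda(S,y)\ge0$ be the fall in $C(S\cup i,y)$ when $i$'s offer changes from $(p,1)$ to $(p,\varepsilon)$. We show by induction on $|S|$ that, for a small constant $\kappa>0$ and large $n$,
\[
\Lambda(S,y)\ge\kappa n^{-2}\rho^{|S|}\qquad\text{whenever }j^*\in S\text{ and }y\ge3w .
\]
This suffices, because $\rho^{n-1}\ge(q-3Mw)^{n-1}\gtrsim q^n$. Consider an optimal action under $(p,1)$. It is not to stop, since visiting $i$ gives a loss of at most $ap+qy<y$.

\emph{Case 1: she visits $i$.} Let her do the same under $(p,\varepsilon)$. The integrand in \eqref{bell} does not rise for any $v_i$. With probability at least $mw$ we have $x:=Y_i+\varepsilon\in[w,2w]$, and then it falls by at least
\[
\min\{x-\varepsilon,\ C(S,y)\}-C(S,x).
\]
Visiting only $j^*$ shows that $C(S,x)\le ap_{j^*}+qx\le x-aw/2$. Moreover,
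\[
C(S,y)-C(S,x)\ge C(S,3w)-C(S,2w)\ge w\rho^{|S|}.
\]
For the last inequality, use at $(S,2w)$ a strategy that is optimal at $(S,3w)$, and take the option in hand whenever it beats the final choice. This gains at least $w$ if all $Y_j\ge3w$. Hence $\Lambda(S,y)\ge mw\min\{aw/2-\varepsilon,\,w\rho^{|S|}\}$.

\emph{Case 2: she visits a rival $j\ne j^*$, and declining is optimal for all $Y_j\ge3w$.} Let her do the same under $(p,\varepsilon)$. Then
\[
\Lambda(S,y)\ge\E\big[\Lambda(S\setminus j,\,y\wedge(Y_j+r_j));\ Y_j\ge3w\big]\ge\rho\cdot\kappa n^{-2}\rho^{|S|-1}.
\]

\emph{Case 3: she visits a rival $j$, and Case 2 does not apply.} If $j=j^*$, then $\xi\ge p_j\wedge(v_j-z)^+$, which has mean at least $c\alpha/n$. Otherwise she strictly prefers to buy at once for some $Y_j\ge3w$. Since $C$ is 1-Lipschitz in $y$, she then buys for all $0<Y_j\le3w$. So $\xi\ge Y_j\mathbf 1\{Y_j\le3w\}$, which has mean at least $mw^2$. In both cases the lower bound on $\xi$ does not involve $v_i$, and therefore
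\[
\E[\xi\mid v_i\ge z]\ge\min\{c\alpha/n,\ mw^2\}.
\]
Under $(p,\varepsilon)$, let her visit $i$ first and buy if $v_i\ge z$. If $v_i<z$, let her imitate the old strategy, returning to $i$ if that strategy buys from $i$. In the first event the new value of $\xi$ is $p$. In the second it exceeds the old value by at most $\varepsilon$. Hence $\Lambda(S,y)\ge a(\min\{c\alpha/n,mw^2\}-p)-\varepsilon\gtrsim n^{-2}$.
\end{proof}

\subsection{Proof of Proposition \ref{main}}

From now on, expectations are also taken over equilibrium offers. Let $H$ be the distribution function of first-visit prices, and let $\pi_i$ be the profit of seller $i$. For $x<z$, put $J(x)=\Pr(X_j>x)$ and $G(x)=\Pr(X^{-i}>x)=J(x)^{n-1}$. For $x\ge z$, put $G(x)=0$. Define
\[
\varphi(x)=xG(x),\qquad\Phi=\sup_x\varphi(x),\qquad Q=\E(X^{-i})^2=2\int_0^z\varphi(x)\,dx .
\]
Then $\E X^2\le Q\le2\Phi$, and for $x<z$,
\begin{equation}\label{J}
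1-aH(x)-Mx\le J(x)\le1-aH(x).
\end{equation}
It follows that
\begin{equation}\label{basic}
\Phi\ge\varphi(1/n)\gtrsim q^n/n,\qquad \E X^{-i}=\int_0^zG(x)\,dx\le\Phi\big(1+\log(1/\Phi)\big)\lesssim n\Phi .
\end{equation}

\medskip\noindent\textbf{Step 1: Proof of (i).} Let $x<z$. By \eqref{super} and Lemma \ref{approx}, the offer $(x/2,1)$ earns at least $\bar C(x,1)-\bar C(x/2,1)\ge a\varphi(x)/2-KQ$. Thus
\begin{equation}\label{low}
\pi_i\ge a\Phi/2-KQ .
\end{equation}
Since $Q\le2x_0\Phi+G(x_0)$, we get $\pi_i\ge a\Phi/4-KG(x_0)$. By \eqref{env} and Lemma \ref{entry},
\[
\pi_i\log n\ge\bar C(1,1)-\bar C(1/n,1/n)\gtrsim G(x_0).
\]
Together these give $\pi_i\gtrsim\Phi/\log n$.

The expected total revenue of the sellers with $p_j\ge x$ is $\Pr(p\ge x)\sum_i\pi_i$. By \eqref{rev1}, it is at most
\[
\varphi(x/2)+\int_{x/2}^1G(u)\,du+2KQ\lesssim\Phi\log(2/x).
\]
This proves (i).

\medskip
To prove (ii), suppose that $\Pr(r\le\varepsilon)\ge\eta$ for some fixed $\eta>0$ and infinitely many $n$, where $\varepsilon=n^{-3}$. We restrict attention to these $n$ and find a profitable deviation.

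\medskip\noindent\textbf{Step 2: Profits and the spread of prices.} For $2\varepsilon\le x<z$ we have $\Pr(x/2<X_j\le x)\ge\eta mx/2$. Hence $J(x)\le J(x/2)(1-\eta mx/2)$, and
\begin{equation}\label{decay}
\varphi(x)\le2\Phi e^{-(n-1)\eta mx/2}.
\end{equation}
So $Q\lesssim\Phi/n$, and \eqref{low} gives $\pi_i\gtrsim\Phi$.

Apply \eqref{rev2} to $B=\{i\}$, using $r(u-r/2)^+\le u^2/2$. This yields $\Pi_i(p,r)\le2\varphi(p/2)+O(Q)$. Consequently $\pi_i\asymp\Phi$, and for almost every equilibrium offer
\begin{equation}\label{range}
\varphi(p/2)\gtrsim\Phi,\qquad\text{and hence, by \eqref{decay},}\qquad 0<p\lesssim1/n .
\end{equation}
Next apply \eqref{rev2} to $B=\{j:x\le p_j\le2x\}$. With $N=n\Pr(x\le p\le2x)$, it gives $N\Phi\lesssim\Phi+NQ$. Therefore
\begin{equation}\label{count}
\Pr(x\le p\le2x)\lesssim1/n\qquad\text{uniformly in }x>0 .
\end{equation}

\medskip\noindent\textbf{Step 3: The revenue from a surcharge.} With probability at least $1/n$, a seller's price satisfies $H(p)\ge1-1/n$. For such a price, \eqref{count} gives $1-H(p/2)\lesssim1/n$, and \eqref{J} gives $G(p/2)\lesssim q^n$. By \eqref{basic} and \eqref{range},
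\[
q^n/n\lesssim\Phi\lesssim pq^n\lesssim q^n/n .
\]
So these prices are of order $1/n$, and $\Phi\asymp q^n/n$.

With probability at least $1/2$, some rival of $i$ charges such a price. Lemma \ref{recall} then gives $\bar C(p',1)-\bar C(p',\varepsilon)\gtrsim\Phi/n$ for every $p'\le\varepsilon$. By \eqref{env}, for every $i$ and every $p'\le\varepsilon$ there is an $r'\in[\varepsilon,1]$ such that
\begin{equation}\label{gain}
r'\bar R_i(p',r')\gtrsim\frac{\Phi}{n\log n}.
\end{equation}

\medskip\noindent\textbf{Step 4: An equilibrium offer that earns little in ordinary events.} Let $\theta=\eta/4$, $x_1=\min\{x:H(x)\ge\theta\}$ and $x_2=\min\{x:H(x)\ge1-\theta\}$. By \eqref{range}, $x_1>0$ and $x_2\lesssim1/n$. By \eqref{count}, the set of offers
\[
\mathcal B=\{(p,r):r\le\varepsilon,\ 2x_1\le p\le x_2\}
\]
has probability at least $\eta/3$ for large $n$.

The function $u\mapsto q^u$ is strictly convex and agrees with $1-au$ at $0$ and $1$. So there is a $\gamma>0$ such that $q^u\le e^{-2\gamma}(1-au)$ on $[\theta,1-\theta]$. Define $\delta>0$ by $q^{-\delta}=e^\gamma$. Let $N_i(x)$ be the number of $i$'s rivals with $p_j\le x$. Let $T_i$ be the event that $N_i(x)\ge n(H(x)-\delta)$ for all $x$.

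By the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990), the empirical distribution function of $k$ independent draws deviates from the true one by more than $t$ with probability at most $2e^{-2kt^2}$. So $\Pr(T_i^c)$ is exponentially small in $n$.

If $T_i$ occurs for some $i$, then for $x\in[x_1,x_2)$,
\[
\Pr(X>x\mid s)\le q^{n(H(x)-\delta)}\le e^{-\gamma n}(1-aH(x))^n\lesssim e^{-\gamma n}G(x),
\]
where the last step uses \eqref{J} and $x_2\lesssim1/n$. By \eqref{basic}, we then have $\E[X;\,x_1<X\le x_2\mid s]\lesssim e^{-\gamma n}n\Phi$.

Let $\mathrm{Rev}_i$ be the revenue of $i$ given the profile $s$. Applying \eqref{rev2} to $B=\{j:s_j\in\mathcal B\}$, we obtain
\[
\sum_i\E[\mathrm{Rev}_i;\ s_i\in\mathcal B,\ T_i]\lesssim e^{-\gamma n}n\Phi+n\varepsilon\,\E X^{-i}+Q\lesssim\Phi/n .
\]
There are $n$ terms on the left. Hence there are a seller $i$ and an offer $(p,r)\in\mathcal B$ with $\Pi_i(p,r)=\pi_i$ that earns $O(\Phi/n^2)$ on $T_i$. That is,
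\begin{equation}\label{rare}
\E[\mathrm{Rev}_i(p,r);\ T_i^c]\ge\pi_i-O(\Phi/n^2).
\end{equation}

\medskip\noindent\textbf{Step 5: On $T_i^c$ the error in Lemma \ref{approx} is negligible.} Put $Q_s=\E[(X^{-i})^2\mid s_{-i}]$ and $x=n^{-4}$. We have $(X^{-i})^2\le(X^{-i}\wedge x)^2+\mathbf 1\{X^{-i}>x\}$. By the Cauchy--Schwarz inequality,
\[
\E[Q_s;T_i^c]\le2x\Phi+\big(\E q^{2N_i(x)}\big)^{1/2}\Pr(T_i^c)^{1/2}.
\]
By part (i),
\[
\E q^{2N_i(x)}=\big(q^2+(1-q^2)(1-H(x))\big)^{n-1}\le q^{2n}e^{O(\log^2n)}.
\]
Since $q^n\lesssim n\Phi$ and $\Pr(T_i^c)$ is exponentially small,
\begin{equation}\label{negl}
\E[Q_s;T_i^c]\lesssim\Phi/n^4 .
\end{equation}

\medskip\noindent\textbf{Step 6: The deviation.} Let $\lambda=1-n^{-2}$ and $p'=\lambda p$, and take $r'$ from \eqref{gain}. Note that $r'\ge\varepsilon\ge p$. Fix the rivals' offers. If $i$ has first-visit price $u$ and any return price, then $\E[X\mid s]$ differs from
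\[
a\,\E[X^{-i}\wedge u\mid s_{-i}]+q\,\E[X^{-i}\mid s_{-i}]
\]
by at most $\E[(X^{-i}-Y_i)^+;\,Y_i>0\mid s_{-i}]\le MQ_s/2$. So, by Lemma \ref{approx}, any change in $i$'s return price changes $C$ by $O(Q_s)$. Using \eqref{super} twice,
\begin{align*}
(1-\lambda)p\,I_i(p',r')&\ge C(p,r')-C(\lambda p,r')\\
&\ge C(p,r)-C(\lambda p,\lambda r)-O(Q_s)\\
&\ge(1-\lambda)\mathrm{Rev}_i(p,r)-O(Q_s).
\end{align*}
Multiply by $\lambda/(1-\lambda)$ and integrate over $T_i^c$. By \eqref{rare}, \eqref{negl} and $\pi_i\lesssim\Phi$, the offer $(p',r')$ earns at least $\pi_i-O(\Phi/n^2)$ from immediate purchases. By \eqref{gain}, it also earns at least a positive constant times $\Phi/(n\log n)$ from return purchases. For large $n$ the sum exceeds $\pi_i$, a contradiction. \qed

\section{Results for uniformly distributed valuations}\label{unif}

In this section $F$ is uniform. Then $c\in(0,1/2)$, $a=\sqrt{2c}$ and $z=q=1-a$. Put $k=n-1$.

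\subsection{Posting single prices}

Let $H$ be the price distribution in a symmetric equilibrium of the game with uniform offers only. The buyer follows Weitzman's rule. She visits sellers in increasing order of price, and stops when the smallest of $z$ and the observed values $p_j+Y_j$ is below the next price. She therefore buys from a seller with the smallest $p_j+Y_j$ if this number is below $z$, and buys nothing if it is above $z$. A price $p<z$ that is not an atom of $H$ has demand
\begin{equation}\label{D}
D(p)=aG(p)+\int_p^zG(x)\,dx,\qquad G=J^k,\qquad J(x)=1-aH(x)-\int_0^xH(u)\,du .
\end{equation}

\begin{lemma}\label{shape}
All sellers earn the same profit $\pi>0$. The distribution $H$ has a smooth density $h$ on its support, which is an interval $[b,P]\subset(0,z)$ with $P\le1/2$. On this interval, the elasticity $\omega(x)=-xG'(x)/G(x)$ satisfies
\begin{gather}
x+a\omega=\frac{\pi}{xG},\qquad a\omega'=\omega-2+\frac ax\,\omega(\omega-1),\label{ode}\\
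\frac kn(1-k^{-n})\le\omega(P)=\frac{kP}{J(P)}\le1 .\label{top}
\end{gather}
\end{lemma}

\begin{proof}
The price $z/2$ earns a positive profit, so prices are bounded away from zero and are at most $z$. At an atom, sellers would tie for the smallest $p_j+Y_j$ with positive probability, and one of them would gain by undercutting. So $H$ is continuous, and $xD(x)\le\pi$, with equality on the support.

Suppose that the support has a gap, on which $H=u\in(0,1)$. On the gap $J$ is affine with slope $-u$, and to its right $J$ falls at least as fast. Hence on the gap $D=J^k(a+J/(nu))-d$ for a constant $d\ge0$. The first term is log-concave, and subtracting a nonnegative constant preserves log-concavity. So $xD(x)$ is strictly log-concave there. It equals $\pi$ at both ends and thus exceeds $\pi$ inside, a contradiction.

On the support $[b,P]$ we have $aG(x)=\pi/x-\int_x^zG$. So $G$, $J$ and $H$ are smooth, and two differentiations give \eqref{ode}.

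Let $\mu$ be the mean price. For $x\ge P$ we have $J(x)=z-x+\mu$. So \eqref{D} and \eqref{ode} give
\begin{equation}\label{tail}
P+a\omega(P)=a+\zeta,\qquad \zeta:=\frac1{G(P)}\int_P^zG=\frac{J(P)}n\Big(1-\frac{\mu^n}{J(P)^n}\Big).
\end{equation}
Since $\zeta\le z-P$, we get $P\le1/2$. Since $-J'=ah+H$, we have $\omega(P)\ge kP/J(P)$, and \eqref{tail} then implies $kP/J(P)<1$. This rules out $P=z$, for which $J(P)=\mu<P$.

If $h(P)>0$, then $xD(x)$ would increase to the right of $P$. So $h(P)=0$ and $\omega(P)=kP/J(P)$. Now \eqref{tail} gives $\omega(P)=(a+\zeta)/(a+J(P)/k)\ge k\zeta/J(P)$. Together with $\mu\le P\le J(P)/k$, this proves \eqref{top}.
\end{proof}

\subsection{Two sellers}

\begin{proposition}\label{duo}
Let $F$ be uniform and $n=2$. For every $c\in(0,1/2)$, every symmetric equilibrium of the game with uniform offers remains an equilibrium when all offers are allowed. In particular, there is an equilibrium without buy-now discounts.
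\end{proposition}

A surcharge earns something against rivals who are expensive enough to be visited second anyway. It forfeits the first visit against rivals whose prices are only slightly higher. The equilibrium density falls fast enough that the second effect dominates.

\medskip\noindent\textbf{Proof:} Let seller 1 deviate to $(p,p+\tau)$ with $\tau>0$, and let $x$ be the rival's price. If $x<p$, or if $p\ge z$, Weitzman's rule never returns to seller 1. Every optimal strategy is then also optimal under $(p,p)$ and never pays the surcharge. In particular, a deviation with $p\ge z$ earns at most $\pi$. So let $p<z$, and consider $x\in(p,z)$.

\medskip\noindent\textbf{Step 1: Seller 1 is visited first.} Put $W=z\wedge(x+Y_2)$. The variable $u=z-v_1+p$ is uniform on $[p-a,p+z]$. Given $u$, the buyer's remaining loss is
\[
\psi_\tau(u)=\min\{u,\ \E[(u+\tau)\wedge W]\},
\]
and she buys from seller 1 with probability $\psi_\tau'(u)$. Integrating, demand is
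\[
d_1=\E W-(p-a)=\tfrac12(1+a^2-x^2)+x-p ,
\]
which does not depend on $\tau$. The surcharge raises her loss by $L(x)=\int(\psi_\tau-\psi_0)\,du$. By the argument for \eqref{super}, it brings the seller at most $L(x)$. So revenue is at most $pd_1+L(x)$.

The two functions $\psi_\tau$ and $\psi_0$ agree outside $[x,z]$. Substituting $u=x+w$ and writing $\chi(w)=\E[w\wedge Y_2]$, we get
\[
L(x)=\int_0^\infty\Big[\min\{w,\chi(w+\tau),\chi(z-x)\}-\min\{\chi(w),\chi(z-x)\}\Big]dw .
\]
Since $\min\{w,\chi(w+\tau)\}\ge\chi(w)$, the function $L$ is nonincreasing. It is continuous, and $L(z)=0$.

\medskip\noindent\textbf{Step 2: The rival is visited first.} After that visit the buyer holds $y=z\wedge(z-v_2+x)$. She goes on if $y>p$, and then buys from seller 1 with probability $a+y-p$. So demand is
\[
d_2=\tfrac12\big[(1+x-p)^2-x^2-\max\{a,x-p\}^2\big].
\]
Thus $d_1-d_2=g(x-p)$, where $g(w)=a^2-\frac12(a\wedge w)^2$ is positive and nonincreasing.

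Without a surcharge, the losses from the two orders agree at $p=x$, and their derivatives in $p$ are $d_1$ and $d_2$. So visiting seller 1 first is then better by $\Gamma(x)=\int_0^{x-p}g(w)\,dw$. Let $t\in[p,z)$ solve $\Gamma(t)=L(t)$. With the surcharge, seller 1 is visited first if $x>t$ and second if $x<t$. Therefore
\begin{equation}\label{dev}
\Pi_1(p,p+\tau)\le pD(p)+\Gamma(t)(1-H(t))-p\int_p^tg(x-p)\,dH(x).
\end{equation}
This is at most $\pi$ if $t=p$ or $t\ge P$. So assume that $p<t<P$.

\medskip\noindent\textbf{Step 3: The comparison.} For $k=1$, differentiating $D(x)=\pi/x$ gives
\[
a^2x^2h(x)=\pi-x^2\Big(1-\int_0^xH(u)\,du\Big)\qquad\text{on }[b,P].
\]
Use this formula to extend $h$ to $(0,b)$. The derivative of its right side is at most $-2x(1-x)+x^2$, which is negative because $P\le1/2$. So $x^2h(x)$ is decreasing and nonnegative on $(0,P]$.

For $p<b$ we have $D(p)=D(b)+b-p$, and hence $\pi-pD(p)=pa^2\int_p^bh(x)\,dx$. Since $g\le a^2$, inequality \eqref{dev} implies, whether or not $p<b$,
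\[
\Pi_1(p,p+\tau)-\pi\le\Gamma(t)(1-H(t))-p\int_p^tg(x-p)h(x)\,dx .
\]
Both $g(x-p)$ and $x^{-2}$ are nonincreasing, and the mean of $x^{-2}$ on $[p,t]$ is $1/(pt)$. By Chebyshev's integral inequality,
\[
p\int_p^tg(x-p)h(x)\,dx\ge pt^2h(t)\int_p^t\frac{g(x-p)}{x^2}\,dx\ge t\,h(t)\,\Gamma(t).
\]
Finally, $1-H(t)\le t^2h(t)\int_t^\infty x^{-2}dx=t\,h(t)$. So the deviation is not profitable. The last sentence of the proposition follows from Proposition \ref{exist}. \qed

\subsection{Three or more sellers}

\begin{proposition}\label{three}
Let $F$ be uniform and $c\in(0,1/2)$. There are absolute constants $\varepsilon_0>0$ and $n_0$ such that sellers offer buy-now discounts with positive probability in every symmetric equilibrium, provided that either
\begin{enumerate}
\item[(i)] $n\ge3$ and $(1-\sqrt{2c})^{n-1}\le\varepsilon_0$, or
\item[(ii)] $n\ge n_0$ and $c\ge1/(2n^4)$.
\end{enumerate}
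\end{proposition}

The proof rests on a necessary condition: if no seller wants to add a surcharge, then cheaper sellers must earn at least as much from returning customers as more expensive ones.

\medskip\noindent\textbf{Proof:} Suppose that a symmetric equilibrium uses only uniform offers. Then Lemma \ref{shape} applies. Write $\bar H=1-H$.

\medskip\noindent\textbf{Step 1: The necessary condition.} Take a seller with price $p\in[b,P]$, and let $x=p+Y_i<z$. It sells if every rival has $p_j+Y_j>x$. The sale is to a returning customer if, in addition, some rival has $p<p_j<x$. So its probability of a return sale is
\[
R(p)=\int_p^z\big[J(x)^k-\tilde J(x,p)^k\big]dx,\qquad \tilde J(x,p)=\bar H(x)+\int_b^p(z-x+u)\,dH(u).
\]
For small $t>0$ and all $p\in[b,P]$, we have $\Pi_i(p,(1+t)p)\le\pi=\Pi_i(p,p)$. By the second formula in \eqref{env}, the function $\bar C(p,(1+t)p)-\bar C(p,p)$ is therefore nonincreasing in $p$ on $[b,P]$.

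Divide it by $t$ and let $t\downarrow0$. By the envelope theorem, the right derivative of $C$ in $r_i$ is the smallest return probability among optimal strategies. (The set of feasible outcomes is compact; see the appendix.) Prices are almost surely distinct, so optimal strategies make the same visits and purchases as Weitzman's rule. By dominated convergence the limit is $pR(p)$. Thus
\begin{equation}\label{nec}
pR(p)\text{ is nonincreasing on }[b,P].
\end{equation}

\medskip\noindent\textbf{Step 2: Proof of (i).} Let $k\ge2$ and $z^k\le1/2$. In this step the constants in $\lesssim$ and $\asymp$ are absolute and valid for all $k\ge2$.

By \eqref{top} and $z-P\le J(P)\le z$, we have $z(1-1/k)\le J(P)\le z$. So $G(P)\asymp z^k$, and \eqref{top} and \eqref{tail} give $P\asymp\zeta\asymp z/k$. Also $ka\ge1-z^k\ge1/2$, so $P+\zeta\lesssim a$. On $[b,P]$ we have $aG\le D\le(a+P+\zeta)G$. Since $xD(x)$ is constant and $G(b)=1$, it follows that
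\[
xG(x)\asymp b\ \text{ on }[b,P],\qquad P/b\asymp z^{-k},\qquad\int_P^zG\asymp b .
\]
Hence $bR(b)\le b\int_b^zG\lesssim b^2(1+\log z^{-k})$.

Now choose $p$ with $\bar H(p)=z/k$. Then $G(p)\le(z+az/k)^k\lesssim z^k$, so $p\gtrsim bz^{-k}$. For $x\ge P$ we have $\tilde J(x,p)\le H(p)J(x)$, because $z-x+u$ increases in $u$. So $R(p)\ge(1-H(p)^k)\int_P^zG\gtrsim zb$. Using $k\ge2$,
\[
\frac{pR(p)}{bR(b)}\gtrsim\frac{z^{1-k}}{1+\log z^{-k}}\ge\frac{z^{-k/2}}{1+\log z^{-k}} .
\]
This contradicts \eqref{nec} once $z^k$ is at most some absolute constant $\varepsilon_0$.

\medskip\noindent\textbf{Step 3: A limit of the price distribution.} Suppose that (ii) fails. Then there are such equilibria along a sequence with $n\to\infty$ and $a\ge n^{-2}$. By Step 2, $z^k>\varepsilon_0$, so $ka$ is bounded. Pass to a subsequence on which $ka\to\ell\ge0$.

In the variable $\sigma=(P-x)/a$, we have $kx=kP-ka\sigma$. Equations \eqref{D} and \eqref{ode} become
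\[
\frac{d\omega}{d\sigma}=2-\omega-\frac{ka}{kx}\,\omega(\omega-1),\qquad
\frac{d\bar H}{d\sigma}=\frac{J\omega}{kx}-1+\bar H,\qquad
\frac{dJ}{d\sigma}=\frac{aJ\omega}{kx}.
\]
By \eqref{top}, $kP\to1$ and the initial values $(\omega,\bar H,J)$ tend to $(1,0,1)$. The limiting system has $J=1$ and
\[
\dot\omega=2-\omega-\frac{\ell\,\omega(\omega-1)}{1-\ell\sigma},\qquad \dot U=\frac{\omega}{1-\ell\sigma}-1+U,\qquad\omega(0)=1,\quad U(0)=0,
\]
where $U$ stands for the limit of $\bar H$.

Its solution has $1<\omega<2$ and $\dot U>0$ for $0<\sigma<1/\ell$. Moreover, $U$ reaches $1$ at some $\sigma^*<1/\ell$. For $\ell>0$, this is because $1/(1-\ell\sigma)$ is not integrable. For $\ell=0$, the solution is $\omega=2-e^{-\sigma}$ and $U=\cosh\sigma-1$. Put
\[
\omega^*=\omega(\sigma^*)>1,\qquad\beta^*=\ddot U(\sigma^*)/\dot U(\sigma^*)^2 .
\]
For $\ell=0$ these are $\omega^*=\sqrt3$ and $\beta^*=2/3$.

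By continuous dependence on parameters, the solutions converge, together with their derivatives, on an interval slightly larger than $[0,\sigma^*]$. In particular, $(P-b)/a\to\sigma^*$, $\omega(b)\to\omega^*$ and $kb\to1-\ell\sigma^*$.

\medskip\noindent\textbf{Step 4: Proof of (ii).} Equations \eqref{D} and \eqref{ode} at $x=b$ give $\int_b^zG=b+a(\omega(b)-1)$. Also $\tilde J(p,p)=J(p)$ and $\tilde J(x,b)=\bar H(x)$. Since $k\ge2$, the right derivative of $pR(p)$ at $b$ is
\begin{equation}\label{der}
b+a(\omega(b)-1)-\int_b^P\bar H^k\,dx-kb\,h(b)\int_b^P\bar H^{k-1}(z-x+b)\,dx .
\end{equation}
By Step 3, $\int_b^P\bar H^kdx=O(a/k)$. Also by Step 3, on the range where $H(x)$ is below a small constant,
\[
h(b)/h(x)=1+(\beta^*+o(1))H(x)+O(H(x)^2).
\]
The remaining range contributes an exponentially small amount to $k\,h(b)\int_b^P\bar H^{k-1}dx$, because $h(b)(P-b)$ is bounded. Changing the variable of integration to $H$ therefore gives
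\[
k\,h(b)\int_b^P\bar H^{k-1}dx=1+\frac{\beta^*+o(1)}k .
\]
Since $z-x+b\le1$, the expression \eqref{der} is at least
\[
a\big(\omega^*-1+o(1)\big)-\frac bk\big(\beta^*+o(1)\big).
\]
If $\ell>0$, the first term is positive and of order $1/k$, while the second is $O(1/k^2)$. If $\ell=0$, then $a\ge n^{-2}$ and $kb\to1$ show that the expression is at least $(\sqrt3-1-\frac23+o(1))/k^2$. In both cases it is positive for large $n$, which contradicts \eqref{nec}. \qed

\section{Conclusion}\label{concl}

With two sellers and uniformly distributed valuations, competition for the first visit sustains uniform pricing at every search cost. This does not carry over to larger markets. For any fixed cost between zero and the mean valuation, and any density bounded above and away from zero, almost all sellers in a large market offer buy-now discounts in every symmetric equilibrium. Public commitment to pricing policies is thus not enough, by itself, to remove them.

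Several questions remain open. We have not studied asymmetric equilibria, duopolies with other distributions, or markets with $n\ge3$ and costs below the thresholds of Proposition \ref{three}. Proposition \ref{main} concerns a typical seller. It does not determine the return prices of the few cheapest sellers, and since first-visit prices vanish in large markets, it does not imply a large welfare loss. Measuring that loss with a moderate number of sellers would require a description of the equilibria whose existence we establish.

\section{Appendix: proof of Proposition \ref{exist}}

We use Reny (1999, Corollary 5.3). A symmetric game with a compact metric action space and bounded Borel payoffs has a symmetric mixed equilibrium if two conditions hold:
\begin{enumerate}
\item[(a)] The payoff when all players use $\mu$ is upper semicontinuous in $\mu$.
\item[(b)] For every $\mu$ and $\delta>0$, a player has a strategy that earns at least that payoff minus $\delta$ whenever all rivals use the same $\mu'$ in some neighborhood of $\mu$.
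\end{enumerate}

A randomized search strategy is described by the probabilities of the finitely many sequences of actions, as functions of the valuations. These functions form a convex, weak$^*$ compact set. So the feasible \emph{outcomes} form a compact convex set that does not depend on the offers. Here an outcome lists the expected valuation obtained net of search costs, and the probabilities $(I_j,R_j)_j$.

At each profile $s$, consider the buyer's optimal outcomes. Keep those that maximize total revenue, and select the one of smallest Euclidean norm. This selection is Borel and symmetric across sellers. By the maximum theorem, total revenue is upper semicontinuous in $s$. When all sellers use $\mu$, each receives $1/n$ of its expectation. This gives (a).

For (b), choose an offer $s_i$ that earns at least as much against $\mu$ as $\mu$ itself does. By \eqref{super}, for $\lambda<1$ the profit of $\lambda s_i$ against $\mu'$ is at least
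\[
\frac{\lambda}{1-\lambda}\big[\bar C(s_i)-\bar C(\lambda s_i)\big],
\]
with $\bar C$ computed under $\mu'$. This bound is continuous in $\mu'$, because $C$ is continuous. At $\mu'=\mu$ it is at least $\lambda\Pi_i(s_i)$, again by \eqref{super}. Taking $\lambda$ close to one gives (b). The offer $\lambda s_i$ is uniform whenever $s_i$ is, so the argument covers both games. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, M. (2017). Ordered consumer search. \emph{Journal of the European Economic Association} 15, 989--1024.
\item Armstrong, M., and J. Zhou (2011a). Exploding offers and buy-now discounts. MPRA Paper 31774.
\item Armstrong, M., and J. Zhou (2011b). Paying for prominence. \emph{Economic Journal} 121, F368--F395.
\item Armstrong, M., and J. Zhou (2016). Search deterrence. \emph{Review of Economic Studies} 83, 26--57.
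\item Beyhaghi, H., and L. Cai (2023). Recent developments in Pandora's box problem: Variants and applications. arXiv:2308.12242.
\item Choi, M., A. Y. Dai, and K. Kim (2018). Consumer search and price competition. \emph{Econometrica} 86, 1257--1281.
\item Ding, Y., and T. Zhang (2018). Price-directed consumer search. \emph{International Journal of Industrial Organization} 58, 106--135.
\item Haan, M., J. L. Moraga-Gonz\'alez, and V. Petrikait\.e (2018). A model of directed consumer search. \emph{International Journal of Industrial Organization} 61, 223--255.
\item Janssen, M., and A. Parakhonyak (2014). Consumer search markets with costly revisits. \emph{Economic Theory} 55, 481--514.
\item Kleinberg, R., B. Waggoner, and E. G. Weyl (2016). Descending price optimally coordinates search. \emph{Proceedings of the ACM Conference on Economics and Computation}.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.
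\item Olszewski, W., and Y. Zhang (2025). Competition for being visited first and ordered search deterrence. arXiv:2512.08136.
\item Reny, P. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \emph{Econometrica} 67, 1029--1056.
\item Sato, H., and R. Shirakawa (2026). Feasible search behavior. arXiv:2609.16431.
\item Varian, H. (1980). A model of sales. \emph{American Economic Review} 70, 651--659.
\item Weitzman, M. (1979). Optimal search for the best alternative. \emph{Econometrica} 47, 641--654.
\item Wolinsky, A. (1986). True monopolistic competition as a result of imperfect information. \emph{Quarterly Journal of Economics} 101, 493--511.
\end{list}

\end{document}
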